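# Sequential Aggregators with Small Memory Are Sums over All but Boundedly Many Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutions, recurrent cells and learned commutative monoids have all been proposed as replacements for summation in message passing graph neural networks (MPGNNs). Each absorbs the neighbors one at a time into a state of fixed size. We prove a structure theorem for all such aggregators. Suppose that, for a single value of $N$, any $N$ neighbors can be summarized by $m<N$ real numbers through a tame (o-minimal) map, such as a ReLU network or an LSTM. Then there is a constant $K$ such that the output is determined by at most $K$ selected neighbors, $K$ counters, and one sum of $m$-dimensional features over the other neighbors. The representation is exact on every neighborhood of every size, and it needs no continuity or genericity assumption. Both the width $m$ and the threshold $m<N$ are optimal. We also show that, when interchangeability of neighborhoods is a tame relation, the memory needed for $n$ neighbors is eventually an affine function of $n$ with integer slope.

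## 1 Introduction

An MPGNN layer compresses the features of a node's neighbors into one vector. The standard choice is the DeepSets form $\rho(\sum_i\phi(x_i))$ [24]. Its alternatives include mixtures of sums and extrema [9], order-invariant recurrent networks [8] and learned commutative monoids [19].

Keren Taraday, David and Baskin [15] argued that sums fall short because they mix distinct neighbors poorly. Their Sequential Signal Mixing Aggregation (SSMA) convolves the neighbors one after another, which creates interactions of every order. Convolution is only one of many possible updates, so their proposal raises a broader question:

> Which new ways of mixing neighbors become available when addition is replaced by an arbitrary sequential update?

Some new behavior does appear, since even the maximum is not a function of a continuous sum of fixed width [23]. We show that it all passes through a bounded number of neighbors. These neighbors, which we call *anchors*, can be selected from the input. Once they are fixed, the aggregator sees all the others only through counters and a sum no wider than its own state.

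**Contributions.**

1. We prove that every tame aggregator that saves one real number at one neighborhood size has an exact *select-and-sum* form at all sizes (Theorem 4.1).
2. When interchangeability of neighborhoods is tame, we prove that memory is eventually $\alpha n+\beta$ with integers $\alpha,\beta$ (Theorem 3.2).
3. We deduce that the mixing formula that [15] derived for sums holds almost everywhere for all tame sequential aggregators of fixed state size, outside boundedly many neighbors (Corollary 4.5).
4. We show that the threshold and the width in Theorem 4.1 are optimal, and that anchors are necessary (Proposition 4.6).

## 2 Preliminaries and related work

We write finite multisets on $\mathcal X\subseteq\mathbb R^d$ additively, and $[u]=[u_1]+\dots+[u_n]$ is the multiset of a tuple $u$. A *signed multiset* $c=c^+-c^-$ has integer multiplicities, and $|c|$ is the sum of their absolute values. Feature maps extend additively to signed multisets. An *aggregator* is any function $f$ of finite multisets.

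Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. We assume that $\mathcal X$ is tame. In the structure $\mathbb R_{\mathrm{an},\exp}$ [11], every finite computation made of arithmetic, comparisons, ReLU, sigmoid, tanh, softmax, exponentials and logarithms is tame. Some such restriction is needed: an injection of $\mathcal X$ into a rationally independent set of reals makes a single sum injective on all multisets.

We use the standard theory in [10]: dimension, $C^p$ cell decomposition, definable choice and the inverse function theorem. These hold in every elementary extension of the structure. A *cell* means a $C^1$ cell, which is a point or a submanifold tamely $C^1$-diffeomorphic to an open box. We also use the following bound.

**Fact 2.1** ([4, Theorem 1.1]). A tame family of sets indexed by $\mathbb R^m$ cuts out $O(M^m)$ subsets of any $M$-point set. In particular, it has finite VC dimension.

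Much of the theory of aggregation concerns representations of *all* functions of $n$ neighbors, where the width must grow with $n$ [3, 22, 23]. For a fixed state size, Ong and Veličković [19] characterized when one monoid can imitate another in terms of homomorphisms. They also observed that existing exactly associative architectures, such as [1], are reparametrizations of fixed aggregators.

The closest structure theorems that we know require additional algebraic structure. Continuous cancellative associative operations on an interval are addition in other coordinates [2], and continuous monoids on an interval with the endpoints as zero and identity decompose into additive and idempotent pieces [18]. The Pitman–Koopman–Darmois theorem (see [5]) derives finitely many sums from a small sufficient statistic, starting from a log-likelihood that is already additive. Li, Nguyen and Woodruff [16] reduce streaming algorithms to linear sketches, on finite alphabets and with deletions allowed. We assume no cancellation, additivity or deletions, and $d$ and $m$ are arbitrary.

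Our proof adapts several known ideas. The selection of anchors follows the sample compression argument of Moran and Yehudayoff [17]. Extracting a local group from a drop in dimension is the idea behind o-minimal group configuration theorems [6, 20]. The global step uses mountain climbing [12], a partition theorem of Stromquist and Woodall [21], and a polytope argument in the style of [13].

## 3 On the memory of sequential aggregators

Call multisets $U,V$ *interchangeable*, written $U\equiv V$, if $|U|=|V|$ and $f(U+Z)=f(V+Z)$ for every multiset $Z$. This equivalence relation is preserved by addition. It need not allow cancellation.

**Definition 3.1.** A *summary* of $f$ at size $N$ is a tame map $s:\mathcal X^N\to\mathbb R^m$ such that $s(u)=s(v)$ implies $[u]\equiv[v]$. The aggregator is *compressible* if it has a summary with $m<N$.

Consider a recurrence $h_i=F_i(h_{i-1},x_i)$ with tame updates, a fixed initial state and $h_i\in\mathbb R^m$. If its output is independent of the order of the inputs, it is compressible: the state after $m+1$ steps is a summary. The state itself may depend on the order. This covers order-invariant RNNs and LSTMs, tame commutative monoids, and SSMA at any fixed signal size.

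Let the *memory* $\mu(n)$ be the least dimension of the image of a summary at size $n$.

**Theorem 3.2.** Suppose that $\equiv$ is a tame relation on $\mathcal X^n$ for every $n$. Then, for $n\ge N\ge1$,
$$\mu(n)\le\mu(N)+(n-N)\left\lfloor\frac{\mu(N)}N\right\rfloor .$$
Consequently there are integers $0\le\alpha\le d$ and $\beta\ge0$ such that $\mu(n)=\alpha n+\beta$ for all large $n$.

The proof is in Appendix A.1. The hypothesis holds, by Hilbert's basis theorem, whenever $f$ is polynomial at each size.

Thus memory cannot grow like $\log n$, $\sqrt n$ or $n/2$. On $\mathbb R^d$, the generalized DeepSets polynomial of [15] has slope $d$. The compressible aggregators are those of slope zero. We now describe them, without the extra hypothesis of Theorem 3.2.

## 4 Select-and-sum aggregation

### 4.1 Warm-up: three aggregators and their anchors

The second smallest feature, a test case in [19], is determined by two anchors. All other neighbors can be ignored.

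Next, let neighbors be key–value pairs, and add up the values that have the largest key. One anchor reveals that key. The output is then a sum of features that depend on the anchor.

Finally, consider the product of scalar features. If some neighbor is zero, it serves as an anchor. Otherwise it suffices to count the negative neighbors and to sum $\log|x_i|$. Likewise, when no Fourier coefficient vanishes, SSMA is determined by sums of log-magnitudes and phases, as the polar implementation in [15] suggests.

### 4.2 Generalization to every compressible aggregator

These examples use anchors, counters and sums. No further ingredient is ever needed.

**Theorem 4.1.** Let $f$ have a summary $s:\mathcal X^N\to\mathbb R^m$ with $m<N$. Then there are an integer $K$ and a tame family of *anchor lists* $S$, each containing at most $K$ points, with the following properties. To each $S$ belong disjoint cells $C_{S,1},\dots,C_{S,K}$, possibly empty, with union $A_S$, and a map $\phi_S:A_S\to\mathbb R^m$ that is $C^1$ on each cell.

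1. **Selection.** Every finite multiset $X$ can be written as $[S]+X'$ with $X'$ supported in $A_S$.
2. **Summation.** There is one function $\rho$ such that, for every such decomposition,
$$f(X)=\rho\Big(S,\ \big(|X'\cap C_{S,j}|\big)_{j\le K},\ \sum_{x\in X'}\phi_S(x)\Big).$$
The arguments of $\rho$ even determine $X$ up to interchangeability.
3. **Tameness.** The cells and the differential of $\phi_S$ along them are jointly tame in $(S,x)$. If $s$ is semialgebraic, or more generally globally subanalytic, then $(S,x)\mapsto\phi_S(x)$ is definable in $\mathbb R_{\mathrm{an},\exp}$.

Counts and sums respect multiplicity. The constant $K$ depends on $s$, but not on $X$ or its size.

The main obstacle is that sums allow subtraction, while a general aggregator cannot remove a neighbor. We simulate a bounded amount of subtraction by *borrowing* points from the anchors.

Say that a multiset $R$ *lends* $Z$ if $R\equiv R'+Z$ for some multiset $R'$. For $y\in\mathbb R^m$, let $D_y$ be the set of all entries of tuples in $s^{-1}(y)$. For a tuple $G$, let $D(G)$ consist of the entries of $G$ together with the sets $D_{s(u)}$, where $u$ ranges over $N$-tuples of distinct points of $G$. Then $[G]$ lends every single point of $D(G)$, since we may exchange $u$ for another tuple with the same summary.

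**Lemma 4.2 (selection).** There is $K_0$ such that every finite multiset $X$ contains a tuple $G$ of at most $K_0$ distinct points with $X$ supported in $D(G)$.

A *move* on $A\subseteq\mathcal X$ is a signed multiset $[v]-[u]$ with $u,v\in A^N$ and $s(u)=s(v)$. A *chain* is a finite sequence $(c_t)$ of signed multisets on $A$ whose consecutive differences are moves. Its *debt* is $\max_t|c_t^-|$.

**Lemma 4.3 (borrowing).** Let $b\ge N$, and suppose that each of $R_1,R_2,R_3$ lends every multiset on $A$ of size at most $b$. If multisets $U,V$ on $A$ are joined by a chain of debt at most $b$, then
$$R_1+R_2+R_3+U\equiv R_1+R_2+R_3+V.$$

The length of the chain does not matter here. It therefore suffices to bound the debt.

**Proposition 4.4 (rewriting).** There is $b=b(m,d,N)\ge N$ with the following property. Every tame $A\subseteq\mathcal X$ has a finite partition into cells and a map $\phi:A\to\mathbb R^m$, $C^1$ on each cell, such that any two multisets on $A$ with equal cell counts and equal $\phi$-sums are joined by a chain of debt at most $b$. If $A$ varies in a tame family, the number of cells is bounded, and the cells and $d\phi$ vary tamely.

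These three statements are proved in Appendices A.2–A.5.

*Proof of Theorem 4.1.* Put $L=3b$. An anchor list is a sequence $S=(G_1,\dots,G_L)$ of tuples of length at most $K_0$. Set
$$[S]=\sum_l[G_l],\qquad A_S=\bigcap_l D(G_l).$$
Given $X$, choose $G_l$ by applying Lemma 4.2 to $X-[G_1]-\dots-[G_{l-1}]$, using empty tuples if nothing remains. This proves part 1.

Apply Proposition 4.4 to the family $A_S$, and let $K$ bound both $LK_0$ and the number of cells. Split the $L$ tuples into three groups of $b$. Each group lends any $b$ or fewer points of $A_S$, one from each tuple. By Lemma 4.3, $[S]+U\equiv[S]+V$ whenever $U,V$ have equal cell counts and sums. This proves part 2.

The first claim of part 3 is in Proposition 4.4. For the second, run the proof in the globally subanalytic structure and normalize $\phi_S$ to vanish at a tamely chosen point of each cell. Then $\phi_S(x)$ is the integral of $d\phi_S$ along a tame path. Parametric integrals of globally subanalytic functions are definable in $\mathbb R_{\mathrm{an},\exp}$ [7]. ∎

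### 4.3 How much can a sequential aggregator mix its neighbors?

Neighbor mixing is measured in [15] by the norm of $\partial^2f/\partial x_i\partial x_j$. Their bound for sums comes from a factorization of this matrix. The same factorization holds far more generally.

**Corollary 4.5.** Let $\mathcal X$ be open. Let $f$ be as in Theorem 4.1, real-valued and tame at each size. For every $n$ and almost every $x\in\mathcal X^n$, there are an anchor list $S$ drawn from $x$ and one symmetric $m\times m$ matrix $B$ such that
$$\frac{\partial^2f}{\partial x_i\,\partial x_j}=J_{\phi_S}(x_i)^{\top}B\,J_{\phi_S}(x_j)$$
for all distinct non-anchor indices $i,j$, where $J$ denotes the Jacobian.

The proof is in Appendix A.6. We do not bound $\|B\|$. A sequential aggregator may therefore still be useful as a better parametrization of the features and the readout.

### 4.4 Tightness and practical considerations

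**Proposition 4.6.** Let $\mathcal X=\mathbb R$.

1. The aggregator $f(X)=X$ has summaries with $m=N$, but no select-and-sum form of any width.
2. The first $m$ power sums have summaries of dimension $m$, but no select-and-sum form of width $m-1$.
3. The maximum has no select-and-sum form without anchors.

This is also proved in Appendix A.6.

**Finding the anchors.** Every valid anchor list gives the same output. A deterministic, permutation-invariant choice is the lexicographically first one. The proof of Lemma 4.2 also finds a valid list with an expected $O(n\log n)$ tests of membership in sets $D(G)$.

**Updating a neighborhood.** Any non-anchor neighbor can be deleted, and any point of $A_S$ inserted, by changing one counter and the sum.

## 5 Conclusion and discussion

Every tame aggregator with fixed memory is determined by boundedly many neighbors, boundedly many counters, and a sum of the same width as its state. The result assumes exact order invariance. It gives no useful numerical bound on $K$ and does not control the complexity of $\rho$. We leave open whether the anchors can always be found by a fixed number of max-pooling rounds over individual neighbors, and whether the theorem has an approximate version.

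## A Proofs

### A.1 Proof of Theorem 3.2

By definable choice, there is a tame map $\pi_n:\mathcal X^n\to\mathcal X^n$ that sends each tuple to a representative of its class. It is a summary and factors through every other summary, so $\mu(n)=\dim\pi_n(\mathcal X^n)$.

Work in a sufficiently saturated elementary extension. Let $\dim(a/b)$ be the least dimension of a set that contains $a$ and is definable from $b$ and real parameters. We use the additivity rule $\dim(aa'/b)=\dim(a/b)+\dim(a'/ab)$.

Choose a representative $e$ with $\dim(e)=\mu(n)$, and choose $x\in\pi_n^{-1}(e)$ with $\dim(x/e)$ maximal. The nonnegative integers
$$\iota_i=\dim(x_i/x_{<i})-\dim(x_i/e\,x_{<i})$$
sum to $\dim(x)-\dim(x/e)=\mu(n)$. We claim that any $N$ of them sum to at most $\mu(N)$.

Let $u$ be the subtuple at those $N$ indices, let $z$ be the rest, and put $e'=\pi_N(u)$. Replacing $u$ by another member of its class preserves $e$. Hence $e$ is definable from $(e',z)$, and
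$$\dim(x/e)=\dim(e'z/e)+\dim(u/e'z).$$
We could replace $u$ by a point of its class that is generic over $e'z$. Maximality therefore forces $\dim(u/e'z)$ to equal the dimension of that class, and so also $\dim(u/e')$.

Write $u_{<i}$ for the entries of $u$ with index below $i$. By additivity, the last equality holds entry by entry. Thus, at each index $i$ of $u$,
$$\dim(x_i/e\,x_{<i})\ge\dim(x_i/e'z\,u_{<i})=\dim(x_i/e'u_{<i}).$$
It follows that $\iota_i\le\dim(x_i/u_{<i})-\dim(x_i/e'u_{<i})$. These upper bounds sum to $\dim(e')\le\mu(N)$, which proves the claim.

Apply the claim to the $N$ largest $\iota_i$. Every other one is at most $\lfloor\mu(N)/N\rfloor$, which gives the inequality.

Let $\alpha=\min_N\lfloor\mu(N)/N\rfloor$, attained at $N$. For $n\ge N$ we obtain $0\le\mu(n)-\alpha n\le\mu(N)-\alpha N<N$. So the minimum is attained at every $n\ge N$, and the same inequality shows that $\mu(n)-\alpha n$ is nonincreasing from there on. It is eventually constant. ∎

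### A.2 Proof of Lemma 4.2

**Every long tuple has a redundant entry.** We claim that, for some $M$, every $M$-tuple has an entry lying in $D$ of the other $M-1$ entries. This is clear if an entry is repeated. If a set $W$ of $M$ distinct points has no such entry, then $D_{s(u)}\cap W$ is exactly the set of entries of $u$, for every $N$-tuple $u$ of distinct points of $W$. Fact 2.1 gives $\binom MN=O(M^m)$. This fails for large $M$, because $N>m$.

**Covering a fixed fraction.** Put $\varepsilon=1/(2M)$, and let $\nu$ be a probability distribution on the points of $X$. Draw $M$ points independently from $\nu$. By symmetry, the last lies in $D$ of the others with probability at least $2\varepsilon$. So a random $(M-1)$-tuple $Q$ satisfies $\nu(D(Q))\ge\varepsilon$ with probability at least $\varepsilon$.

**Covering everything.** Give each of the $n\ge1$ elements of $X$ weight one. In round $t$, choose $Q_t$ such that $D(Q_t)$ carries at least an $\varepsilon$ fraction of the weight, and halve the weights in $D(Q_t)$. If $x$ is covered in $j$ of the first $T$ rounds, then
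$$2^{-j}\le n(1-\varepsilon/2)^T\le n\,2^{-\varepsilon T/2}.$$
For $T=\lceil4\varepsilon^{-1}\log_2(2n)\rceil$, every $x$ is thus covered in at least an $\varepsilon/4$ fraction of the rounds.

The sets $\{Q:x\in D(Q)\}$, indexed by $x$, form a tame family and have finite VC dimension. By the $\varepsilon$-net theorem [14], a random sample of rounds, of a size depending only on this dimension and on $\varepsilon$, covers every $x$ with probability at least $1/2$. Let $G$ list the distinct points of the tuples in a successful sample. Since $D$ is monotone, $D(G)$ contains every point of $X$. ∎

### A.3 Proof of Lemma 4.3

Write the chain as $c_t=P_t-Q_t$ for $0\le t\le T$, with $Q_t=c_t^-$. If $c_{t+1}-c_t=[v]-[u]$, then
$$P_{t+1}+Q_t+[u]=P_t+Q_{t+1}+[v]\equiv P_t+Q_{t+1}+[u].$$
Since $R_3$ lends $[u]$, we get
$$R_3+P_{t+1}+Q_t\equiv R_3+P_t+Q_{t+1}.$$

Choose multisets $Y_t,Y_t'$ with $R_1\equiv Y_t+Q_t$ and $R_2\equiv Y_t'+Q_t$, taking $Y_0=Y_T=R_1$. Then
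$$
\begin{aligned}
R_2+R_3+Y_t+P_t
&\equiv Y'_{t+1}+R_3+Y_t+P_t+Q_{t+1}\\
&\equiv Y'_{t+1}+R_3+(Y_t+Q_t)+P_{t+1}\\
&\equiv Y'_{t+1}+R_3+(Y_{t+1}+Q_{t+1})+P_{t+1}\\
&\equiv R_2+R_3+Y_{t+1}+P_{t+1}.
\end{aligned}
$$
Iterating from $t=0$ to $T$ proves the lemma. ∎

### A.4 Construction of the features

Fix a nonempty tame set $A$. Write $c\approx_kc'$ if $c-c'$ is a sum of at most $k$ moves on $A$. This relation is symmetric, and the indices add when relations are added or composed. For fixed $k$ it is tame on signed multisets of bounded size. Put $q=\max(m,d)$ and $k_*=(32q)^{m+1}$.

**Lemma A.1.** There are $r\le m$, a finite partition of $A$ into cells, a map $\phi:A\to\mathbb R^r$ that is $C^1$ on each cell, and a map $g$ from a neighborhood of $0\in\mathbb R^r$ to signed multisets on $A$, such that:

(a) $g(0)=0$, $|g(w)|\le2m$, and $g(w+w')\approx_{k_*}g(w)+g(w')$ for all small $w,w'$.

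(b) Each point of $A$ has a neighborhood in its cell on which $[x']-[x]\approx_{k_*}g(\phi(x')-\phi(x))$ for all $x,x'$.

If $A$ varies in a tame family, the number of cells is bounded, and the cells and $d\phi$ vary tamely.

In words, a fixed group of at most $m$ points can offset a small motion of any point of $A$.

*Proof.*

**Step 1: a maximal free system.** Given tame maps $\gamma_1,\dots,\gamma_r$ from open intervals to $A$, put $\Gamma(t)=\sum_i[\gamma_i(t_i)]$ on the product $P$ of the intervals. Call this system *$k$-free* if $\Gamma(t)\approx_k\Gamma(t')$ implies $t=t'$. We allow $r=0$, in which case $P$ is a point.

A $1$-free system has $r\le m$. Otherwise take $m+1$ of its curves, pad their values to an $N$-tuple with fixed points of $A$, and apply $s$. This would be a tame injection of an $(m+1)$-dimensional box into $\mathbb R^m$.

The largest size $r(k)$ of a $k$-free system is nonincreasing in $k$. So $r(k)=r(32qk)$ for some $k=(32q)^j$ with $0\le j\le m$. Fix this $k$, put $r=r(k)$ and $k_1=4qk$, and fix an $8k_1$-free system $\Gamma$ of size $r$. No system of size $r+1$ is $k$-free.

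**Step 2: offsetting small motions.** Let $Q\subseteq\mathbb R^e$ be an open box. Let $\Delta(y)=\sum_j[\kappa_j(y)]$, where the maps $\kappa_j:Q\to A$ are tame and each coordinate of $y$ affects at most one of them. We claim that every nonempty open subset of $P\times Q$ contains an open box on which
$$\Gamma(t)+\Delta(y)\approx_{ek}\Gamma(H(t,y))+\Delta(y^*).\tag{1}$$
Here $y^*\in Q$ is fixed, and $H$ is a tame $C^3$ map into $P$ with $\partial_tH$ invertible.

We use induction on $e$, taking $H=t$ for $e=0$. Write $y=(v,y')$ with $v$ scalar, and take a box $O=P_0\times I\times Q'$ inside the given open set. Let $\Omega$ be the set of $(t,v,y',v^*)\in O\times I$ such that $v^*\ne v$ and
$$\Gamma(t)+\Delta(v,y')\approx_k\Gamma(t')+\Delta(v^*,y')\quad\text{for some }t'\in P.\tag{2}$$

Suppose that $\Omega$ has empty interior. By cell decomposition, over some open subset of $O$ it is a finite union of graphs of continuous functions, each everywhere different from $v$. On a small enough box $P_1\times I_1\times Q_1$, none of these functions takes a value in $I_1$. Fix $y'\in Q_1$. For $t,t'\in P_1$ and $v,v^*\in I_1$, relation (2) now forces $v=v^*$, and then $t=t'$. Since varying $v$ moves a single point, we have a $k$-free system of size $r+1$, a contradiction.

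So $\Omega$ contains an open box, and (2) holds for one fixed $v^*$ on an open box in $O$. By $2k$-freeness, $t'=H_1(t,v,y')$ is unique, hence tame, and is injective in $t$. Shrink the box so that $H_1$ is $C^3$. An injective tame map from an $r$-dimensional box to $\mathbb R^r$ has an inverse that is $C^1$ on some open set. We may therefore shrink again so that $\partial_tH_1$ is invertible.

The map $(t,v,y')\mapsto(H_1,y')$ now has open image. Apply the induction hypothesis to $\Delta(v^*,\cdot)$ in that image, obtaining $H_2$. Then $H=H_2(H_1,y')$ satisfies the claim on a smaller box.

**Step 3: a local group.** Apply Step 2 with $\Delta=\Gamma$. By freeness, $H(t,t')$ is also injective in $t'$, so we may assume that both partial Jacobians are invertible. Fix $(t_1,t_2)$ in its domain. Put $o=H(t_1,t_2)$ and $\Lambda(t)=\Gamma(t)-\Gamma(o)$. The rule
$$H(t,t_2)*H(t_1,t')=H(t,t')$$
defines a tame $C^3$ operation near $o$. The alternating sum of (1) over the four corners of $\{t,t_1\}\times\{t',t_2\}$ gives
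$$\Lambda(a*a')\approx_{k_1}\Lambda(a)+\Lambda(a').\tag{3}$$
By (3) and $4k_1$-freeness, $*$ is commutative and associative near $o$, with identity $o$. The implicit function theorem supplies $C^3$ inverses.

**Step 4: the cells.** Let $\theta(x,x')$ be the point $t\in P$ with $\Lambda(t)\approx_{2k_1}[x']-[x]$, if one exists. It is unique by freeness, so $\theta$ is a tame partial function, and $\theta(x,x)=o$. Call a point $x$ of a cell $C\subseteq A$ *good* if $\theta$ is defined and $C^1$ near $(x,x)$ in $C\times C$.

The good points form a tame open subset of $C$. We show that it is dense. Parametrize $C$ by a tame $C^1$ diffeomorphism $\kappa:Q\to C$, and let $Q_0\subseteq Q$ be nonempty and open. Apply Step 2 to $\Delta=[\kappa]$ inside $P_0\times Q_0$, where $P_0$ is a small neighborhood of $o$.

Fix $(t_0,y_0)$ in the resulting box. For $y,y'$ near $y_0$, the equation $H(t,y)=H(t_0,y')$ has a $C^1$ solution $t=t(y,y')$ near $t_0$. By (1) and (3),
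$$[\kappa(y')]-[\kappa(y)]\approx_{2dk}\Lambda(t)-\Lambda(t_0)\approx_{k_1}\Lambda(t*t_0^{-1}).$$
Hence $\theta(\kappa(y),\kappa(y'))=t*t_0^{-1}$, and $\kappa(y_0)$ is good.

The points of $C$ that are not good thus form a set of smaller dimension. Partition $A$ into cells, and subdivide each compatibly with its good set. Subcells of the good set consist of good points. Repeat on the other subcells. The dimension falls each time, so we end with finitely many cells all of whose points are good.

**Step 5: additive coordinates.** For $w\in\mathbb R^r$, consider the vector field $\xi_w(a)=\partial_{a'}(a*a')|_{a'=o}\,w$. For small $w$, let $E(w)$ be its time-one flow from $o$. By associativity, translations preserve $\xi_w$, so its flow consists of translations. These flows therefore commute. Consequently $E(w+w')=E(w)*E(w')$ near zero, and $dE_0$ is the identity. Set $g=\Lambda\circ E$. Then (3) gives (a).

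For three nearby points of a cell, (3) and the definition of $\theta$ give
$$\Lambda\big(\theta(x,x')*\theta(x',x'')\big)\approx_{7k_1}\Lambda\big(\theta(x,x'')\big).$$
By freeness the two arguments are equal. So $\ell=E^{-1}\circ\theta$ satisfies $\ell(x,x')+\ell(x',x'')=\ell(x,x'')$.

The local functions $\ell(x,\cdot)$ thus differ locally by constants. Their differentials glue to the locally exact form
$$\omega_x=\partial_{x'}\theta(x,x')\big|_{x'=x},$$
which is tame. A cell is simply connected, so $\omega=d\phi$ on it. Then $\ell(x,x')=\phi(x')-\phi(x)$ near the diagonal, which gives (b).

**Step 6: uniformity.** Step 5 uses only three properties of the data $k,\Gamma,o,*$ and the cells:

- $\Gamma$ is $8k_1$-free.
- The operation $*$ is $C^3$ near $(o,o)$ and satisfies (3).
- The cells partition $A$ and consist of good points.

For fixed defining formulas, these properties are a first-order condition on the parameters. Steps 1–4 use only tools that hold in every elementary extension. So every member of a tame family, including those with parameters in such an extension, has suitable data. By the compactness theorem, finitely many choices of formulas suffice for the whole family. Definable choice makes their parameters tame functions of the family parameter. The cells, $\theta$ and $\omega$ then vary tamely, and the number of cells is bounded. ∎

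### A.5 Proof of Proposition 4.4

Take the cells and $\phi$ from Lemma A.1, padding $\phi$ with zeros if $r<m$. A *pair* is a difference $[x']-[x]$ of two points in the same cell. We first treat boundedly many pairs, whose points may be far apart.

**Lemma A.2.** If $c$ is a sum of at most $p$ pairs and $\phi(c)=0$, there is a chain from $0$ to $c$ all of whose terms have size at most
$$h(p)=2p\,3^m+2m+4Nk_*.$$

*Proof.* Choose $\eta>0$ so that (a) holds for arguments of sup norm at most $2^m\eta$. Join the two points of each pair by an arc in their cell. By compactness and (b), we can cut the arcs into short pairs $\sigma$ with
$$\|\phi(\sigma)\|_\infty\le\eta,\qquad \pm\sigma\approx_{k_*}g(\pm\phi(\sigma)).$$
Call these pairs and their negatives *steps*. A *walk* is a sequence $W_0=0,\dots,W_T=c$ whose consecutive differences are steps. Traversing the arcs in turn gives a walk with $|W_t|\le2p$.

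We flatten the walk one coordinate of $\phi$ at a time. Extend it by $W_{t+T}=W_t+c$. The heights $y_t=\phi_l(W_t)$ are then periodic. If they are constant, they are zero and there is nothing to do. Otherwise choose a minimum $i_0\in[0,T)$ and a maximum $i_1\in(i_0,i_0+T)$.

Consider $F(i,j)=y_j-y_i$ on the integer rectangle $[i_0,i_1]\times[i_1,i_0+T]$. It vanishes at the opposite corners $(i_1,i_1)$ and $(i_0,i_0+T)$. It is nonnegative on one boundary arc between these corners and nonpositive on the other.

The two corners are joined by a grid path on which $|F|\le\eta$. Otherwise, by planar duality, the two boundary arcs would be joined by a path with diagonal steps allowed on which $|F|>\eta$. Consecutive values on that path differ by at most $2\eta$, so their sign cannot change. But the path starts positive and ends negative.

Along the grid path, the differences $W_j-W_i$ form a new walk from $0$ to $c$, on which $|\phi_l|\le\eta$. Each new term is a difference of two terms of the old walk, possibly plus $c$. So the bound on sizes at most triples. Since $\phi(c)=0$, the bounds on previously flattened coordinates at most double.

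After all coordinates are treated, $|W_t|\le2p\,3^m$ and $\|\phi(W_t)\|_\infty\le2^m\eta$. Put
$$c_t=W_t-g(\phi(W_t)).$$
This sequence runs from $0$ to $c$, and $c_{t+1}\approx_{2k_*}c_t$ by (a) and the choice of steps. Insert the at most $2k_*$ moves between consecutive terms. Each changes the size by at most $2N$, which gives the bound. ∎

Now let $U=\sum_{i\le n}[u_i]$ and $V=\sum_{i\le n}[v_i]$ have equal cell counts and equal sums. Order them so that $u_i$ and $v_i$ share a cell. The vectors $w_i=\phi(v_i)-\phi(u_i)$ sum to zero.

**Fractions of a pair.** The Stromquist–Woodall theorem [21] states that, for $j$ nonatomic probability measures on $[0,1]$ and any $\tau\in[0,1]$, some union of at most $j$ intervals has measure $\tau$ under all of them.

Let $\zeta$ be a $C^1$ arc from $u_i$ to $v_i$ in their cell. Apply the theorem to Lebesgue measure and to the $m$ normalized densities $(\phi_l\circ\zeta)'+\lambda$, where $\lambda$ is large enough to make them positive. The endpoints of the intervals give a sum $Z_i(\tau)$ of at most $m+1$ pairs with
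$$\phi(Z_i(\tau))=\tau w_i.$$
We take $Z_i(0)=0$ and $Z_i(1)=[v_i]-[u_i]$.

**Changing few pairs at a time.** The polytope
$$\Pi=\Big\{\tau\in[0,1]^n:\ \sum_i\tau_iw_i=0\Big\}$$
has the all-zero and all-one vectors as vertices. Join them by a path of edges.

A point with $j$ coordinates strictly between $0$ and $1$ lies in the relative interior of a face of dimension at least $j-m$. Hence a vertex has at most $m$ such coordinates, and adjacent vertices differ in at most $m+1$ coordinates.

To each vertex of the path assign $c(\tau)=U+\sum_iZ_i(\tau_i)$. This sequence starts at $U$ and ends at $V$. Only fractional coordinates can create negative mass, so $|c(\tau)^-|\le m(m+1)$. Consecutive terms differ by a sum of at most $2(m+1)^2$ pairs on which $\phi$ vanishes. Joining them by Lemma A.2 gives a chain from $U$ to $V$ of debt at most
$$b=m(m+1)+h\big(2(m+1)^2\big).$$
This number is at least $N$ and depends only on $m$, $d$ and $N$. ∎

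### A.6 Proofs of Corollary 4.5 and Proposition 4.6

*Proof of Corollary 4.5.* There are finitely many ways to draw an anchor list from $n$ positions, so fix one and consider the inputs for which it is valid. For fixed anchors $S$, let $\Sigma$ be the map that sends the other points to their $\phi_S$-sum. By tameness and Fubini's theorem, the following hold outside a null set:

- Each non-anchor point lies in an open cell, and $\phi_S$ is $C^2$ near it.
- The map $\Sigma$ has locally constant rank.
- The function $f$ is $C^2$ near the input.

The constant rank theorem gives a $C^2$ map $\psi$ on a neighborhood in $\mathbb R^m$ of the value of $\Sigma$. It sends that value to the given non-anchor tuple and satisfies $\Sigma\circ\psi\circ\Sigma=\Sigma$ locally. With $S$ fixed, Theorem 4.1 gives $f=(f\circ\psi)\circ\Sigma$ locally. Differentiate in $x_i$ and $x_j$, and take $B$ to be the Hessian of $f\circ\psi$. ∎

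*Proof of Proposition 4.6.* Suppose there is a select-and-sum form of width $p$. If $X$ has sufficiently many distinct points, then $p+1$ of its non-anchor points lie in one interval cell. Let them vary in disjoint small intervals. The feature sum is a continuous map from a $(p+1)$-dimensional box to $\mathbb R^p$, so it is not injective. The aggregator in part 1 is injective on this box. So is the one in part 2 when $p+1=m$, by Newton's identities. This proves both parts.

Part 3 is essentially due to [23], and we include a short proof. Without anchors there is a single feature map $\phi$, which is $C^1$ on some interval. Choose a subinterval on which the span $Y$ of the values of $\phi'$ has least dimension. Every smaller interval then has the same span.

Choose points in its left half whose derivatives form a basis of $Y$, and one more point in its right half. Increments of $\phi$ on the subinterval lie in $Y$. By the inverse function theorem, a small motion of the last point can be offset by the others. This changes the maximum and preserves both the counts and the sum. ∎
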